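# EXACT MINIMAX RATES FOR SMOOTHED OFFLINE REINFORCEMENT LEARNING FROM RANDOM AND ANTI-EXPERT DATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Guarantees for Bellman Residual Minimization (BRM) usually require a concentrability coefficient and a dual class rich enough to remove the double-sampling bias. We show that entropy regularization can replace both for a natural family of logging policies, and we compute the exact price in the rate. Let $\kappa$ be the range of the discounted return divided by the temperature. Suppose the logger's action odds lie between those of the soft-optimal policy and those of an anti-expert of strength $\beta\ge0$. Uniformly random data always qualify, with $\beta=0$. We give an explicit exponent $p=p(\kappa,\beta)$ such that the squared value error is globally bounded by the $1/p$-th power of the normalized mean squared residual. For random data it solves $\kappa=p-1/p+2\log p$. For the negated-logit anti-expert it solves $\kappa=1-1/p+\log p$. From $N$ independent transitions and any class of $M$ functions containing $Q^*$, an estimator without pessimism attains squared error $O\big((\log M/((1-\gamma)N))^{1/p}\big)$, with a constant depending only on $\kappa$ and $\beta$. When the effective horizon is at least of order $\log^2N$, no algorithm improves this rate. The guarantee is statistical: the estimator enumerates the class.

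## 1 INTRODUCTION

Offline reinforcement learning (RL) must work with whatever behavior was logged. Its theory rests on two kinds of assumptions. *Coverage* bounds the ratio between the occupancy of a good policy and that of the data. *Completeness*, or a substitute for it, asks the function class to represent much more than the optimal value function. Without regularization, even all-policy concentrability does not make realizability sufficient (Foster et al., 2022).

A recent analysis of smoothed BRM (Anonymous, 2026) suggests that entropy regularization changes this picture. Without any pessimism term, it converts the soft Bellman residual into value error under single-policy concentrability. The conversion is local, and it is extended by compactness, which leaves its constant unquantified. That work also reports that BRM deteriorates slowly on uniformly random data and on data from an *anti-expert*, which negates an expert's logits. It notes that its theorem is vacuous on these datasets. This raises a question:

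*When no useful concentrability bound is available, how much does smoothing alone allow us to learn?*

We answer it for loggers ranging from the expert to the anti-expert (Assumption 5.1). For rewards in $[0,R]$ and temperature $\lambda$, let $\kappa=R/(\lambda(1-\gamma))$. Let $\beta\ge0$ bound the logger's preference for worse actions. The answer is governed by

$$p=p(\kappa,\beta):=\max_{0\le x\le\kappa}\ \frac{(\kappa-x)e^{\beta x}+1-e^{-x}}{(\kappa-x)e^{-x}+1-e^{-x}}\ \in(1,\infty).\tag{1}$$

Our contributions are as follows. All constants depend only on $\kappa$ and $\beta$.

- **Coverage holds in a Hölder form.** Every set $E$ satisfies $d^{\pi^*}(E)\le C\,d^{\pi_b}(E)^{1/p}$, with no condition on the dynamics (Theorem 5.2).
- **The residual certifies value error globally.** For every $Q$ with values in the range of the return, the squared error is at most $C(\mathcal R_b(Q)/(1-\gamma)^2)^{1/p}$ (Theorem 5.3).
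- **Realizability suffices.** An estimator whose dual variables are explicit functions of pairs of candidates attains the rate $(\log M/((1-\gamma)N))^{1/p}$. It uses single transitions and no logged action probabilities (Theorem 5.4).
- **These three bounds are sharp** up to constants once the effective horizon is at least the square of the relevant logarithm (Theorem 5.5). In that regime neither pessimism nor a known model class improves the worst-case rate.

The results hold for KL regularization toward any reference policy. When the data come from that policy, as in behavior-regularized offline RL and KL-regularized fine-tuning, Assumption 5.1 is automatic.

Section 2 gives the setting and Section 3 recalls BRM. Section 4 presents the estimator, Section 5 the main results, and Section 6 their consequences for particular loggers. Appendix A contains the proofs and Appendix B discusses related work.

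## 2 PROBLEM SETTINGS

### 2.1 Setup

**Markov Decision Process (MDP).** Consider an MDP $(\mathcal S,\mathcal A,P,\nu_0,\gamma,r)$ with measurable $\mathcal S$, finite $\mathcal A$, and deterministic rewards in $[0,R]$. A known reference policy $\pi_0$ gives every action positive probability. We measure rewards in units of the temperature, so that $\lambda=1$, and write

$$\epsilon:=1-\gamma,\qquad r=\epsilon\,\bar r,\qquad \bar r(s,a)\in[0,\kappa].$$

The occupancy of a policy is $d^\pi:=\epsilon\sum_{t\ge0}\gamma^t\,\mathbb P_\pi((s_t,a_t)\in\cdot)$, and $\|f\|_{2,\pi}^2:=\mathbb E_{d^\pi}[f^2]$.

**Policy and Value Functions.** The objective is

$$J(\pi):=\mathbb E_\pi\sum_{t\ge0}\gamma^t\big[r(s_t,a_t)-\mathrm{KL}(\pi\|\pi_0)(s_t)\big].$$

For uniform $\pi_0$ this is the entropy-regularized objective, up to an additive constant. Given $Q$, let

$$V^Q(s):=\log\sum_a\pi_0(a|s)e^{Q(s,a)},\qquad \pi^Q:=\pi_0e^{Q-V^Q},\qquad \mathcal TQ:=\epsilon\bar r+\gamma PV^Q.$$

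The fixed point $Q^*$ of $\mathcal T$ takes values in $[0,\kappa]$. We write $V^*:=V^{Q^*}$ and $\pi^*:=\pi^{Q^*}$. Telescoping the Bellman equation gives the standard identity

$$J(\pi^*)-J(\pi)=\epsilon^{-1}\,\mathbb E_{d^\pi}\mathrm{KL}(\pi\|\pi^*).\tag{2}$$

**Conventions.** Every candidate $Q$ takes values in $[0,\kappa]$. The symbol $C$, and the constants in $O(\cdot)$, depend only on $(\kappa,\beta)$ and may change between occurrences.

### 2.2 Offline Reinforcement Learning

The learner observes $N$ independent transitions $(s_i,a_i,r_i,s_i')$, where $(s_i,a_i)\sim\mu:=d^{\pi_b}$ and $s_i'\sim P(\cdot|s_i,a_i)$. The stationary logging policy $\pi_b$ is unknown. Following Anonymous (2026), we measure an estimate by $\|\hat Q-Q^*\|_{2,\pi^*}^2$. We also bound its regret.

## 3 BELLMAN RESIDUAL MINIMIZATION (BRM)

Define the residual, its risk, and its single-sample counterpart by

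$$b_Q:=\mathcal TQ-Q,\qquad\mathcal R_b(Q):=\mathbb E_\mu[b_Q^2],\qquad \mathrm{TD}_Q:=Q(s,a)-r(s,a)-\gamma V^Q(s').$$

Debiased BRM (Antos et al., 2008; Dai et al., 2018) rests on the identity

$$\mathcal R_b(Q)=\sup_w\ \mathbb E\big[2w(s,a)\,\mathrm{TD}_Q-w(s,a)^2\big].$$

The supremum is attained at $w=-b_Q$. Recovering $\mathcal R_b$ therefore requires a dual class that contains the residual of every candidate.

Rejecting a wrong candidate requires less. Since $\mathbb E[w\,\mathrm{TD}_{Q^*}]=0$ for every bounded $w$, one function $w$ with $\mathbb E[w\,\mathrm{TD}_Q]>0$ is enough. We construct such a $w$ as a fixed function of the two numbers $Q^*(s,a)$ and $Q(s,a)$. A realizable class then supplies its own dual class.

## 4 ALGORITHM

Put $c:=1+\beta$, $\alpha:=1/(p-1)$, and $\sigma(t):=(e^{ct}-1)/(e^t-1)$, with $\sigma(0):=c$. The ratio in (1) equals $1$ at both endpoints and exceeds $1$ between them, so it has a maximizer $x\in(0,\kappa)$. Define

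$$F_\kappa(t):=\begin{cases}(1-e^{-t})\exp\big(-\alpha\int_0^t\sigma\big),&0\le t\le x,\\[2pt] F_\kappa(x)\,\dfrac{\kappa-t}{\kappa-x},&x\le t\le\kappa.\end{cases}\tag{3}$$

This function vanishes at the endpoints, so the algorithm uses its version on a slightly longer interval. By continuity of (1) in $\kappa$, fix $\eta>0$ such that

$$\hat p:=p(\kappa+2\eta,\beta)<m:=p+1.$$

Note that $2<m<2p$. For $q\in[0,\kappa]$ and $\delta\in[-\kappa,\kappa]$, set

$$\hat F(q):=F_{\kappa+2\eta}(q+\eta),\qquad\phi(\delta):=\max\{e^\delta-1,-\delta\},\qquad\Phi(q,\delta):=\phi(\delta)^m\hat F(q)^{1-\hat p}.$$

Finally let $\psi(g,f):=c_0\,\partial_\delta\Phi(g,f-g)$. The small constant $c_0=c_0(\kappa,\beta)>0$ is fixed in Appendix A.3.

**Algorithm 1** (BRM with a pairwise dual)

**Require:** transitions $\{(s_i,a_i,r_i,s_i')\}_{i=1}^N$, a finite class $\mathcal Q$, parameters $\kappa,\beta$

1. For all $Q,G\in\mathcal Q$, compute
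$$S(Q,G):=\sum_{i=1}^N\log\Big(1+\psi\big(G(s_i,a_i),Q(s_i,a_i)\big)\,\mathrm{TD}_Q(s_i,a_i,s_i')\Big).$$
2. **Return** $\hat Q\in\arg\min_{Q\in\mathcal Q}\max_{G\in\mathcal Q}S(Q,G)$.

## 5 THEORETICAL ANALYSIS

Our only condition on the logger concerns one decision at a time.

**Assumption 5.1 (Odds between the expert and an anti-expert).** The policy $\pi_b$ is positive. For every state $s$ and all actions $a,a'$ with $\Delta:=Q^*(s,a)-Q^*(s,a')\ge0$,

$$-\beta\Delta\ \le\ \log\frac{\pi_b(a|s)/\pi_0(a|s)}{\pi_b(a'|s)/\pi_0(a'|s)}\ \le\ \Delta.$$

The reference policy satisfies this with $\beta=0$ in every MDP. The anti-expert $\pi_b\propto\pi_0e^{-Q^*}$ satisfies it with $\beta=1$. The condition is preserved by state-dependent mixing of policies, and hence by mixing their occupancies.

Assumption 5.1 bounds $\pi^*/\pi_b$ by $e^{c\kappa}$ at each step. Multiplying these bounds along a trajectory gives only a Hölder exponent of order $1-\gamma$. The true exponent stays bounded away from zero as $\gamma\to1$ with $\kappa$ fixed.

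**Theorem 5.2 (Coverage from smoothing).** *Under Assumption 5.1, every measurable $E\subseteq\mathcal S\times\mathcal A$ satisfies*

$$d^{\pi^*}(E)\le C\,d^{\pi_b}(E)^{1/p}.$$

**Theorem 5.3 (Global residual-to-value bound).** *Under Assumption 5.1, every $Q$ with values in $[0,\kappa]$ satisfies*

$$\|Q-Q^*\|_{2,\pi^*}^2\le C\left(\frac{\mathcal R_b(Q)}{(1-\gamma)^2}\right)^{1/p}.$$

Theorem 5.3 applies to any solver that returns such a $Q$ with small population residual. The next result needs no estimate of the residual.

**Theorem 5.4 (Estimation under realizability).** *Suppose Assumption 5.1 holds. Let $|\mathcal Q|=M$ and $\Delta_{\mathcal Q}:=\min_{Q\in\mathcal Q}\|Q-Q^*\|_\infty$. With probability at least $1-\zeta$, Algorithm 1 returns $\hat Q$ with*

$$\|\hat Q-Q^*\|_{2,\pi^*}^2\le C\left(\frac{\log(2M/\zeta)}{(1-\gamma)N}+\frac{\Delta_{\mathcal Q}}{1-\gamma}\right)^{1/p}.$$

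*Moreover, $J(\pi^*)-J(\pi^{\hat Q})\le C(1-\gamma)^{-2}\|\hat Q-Q^*\|_{2,\pi^*}^2$.*

Under realizability, $\Delta_{\mathcal Q}=0$. For an infinite realizable class, such as a bounded linear or neural class, one applies the theorem to a sup-norm $1/N$-net.

**Theorem 5.5 (Matching lower bounds).** *Fix $\kappa>0$ and $\beta\ge0$. Let $u\in(0,1)$ and $(1-\gamma)^{-1}\ge C\log^2(e/u)$. The following hold with finite MDPs, $O(\log(e/u))$ actions, uniform $\pi_0$, and $\pi_b\propto e^{-\beta Q^*}$.*

*(i) There are an MDP, a set $E$, and a candidate $Q$ such that*

$$d^{\pi_b}(E)\le u,\qquad d^{\pi^*}(E)\ge u^{1/p}/C,\qquad\mathcal R_b(Q)\le C(1-\gamma)^2u,\qquad\|Q-Q^*\|_{2,\pi^*}^2\ge u^{1/p}/C.$$

*(ii) Suppose $u=\log M/((1-\gamma)N)$ with $M\ge2$. There is a known family of at most $M$ MDPs on which every estimator has worst-case risk $\mathbb E\|\hat Q-Q^*\|_{2,\pi^*}^2\ge u^{1/p}/C$. Every policy learner has worst-case expected regret at least $u^{1/p}/C$ on the same family.*

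Integrating the tail in Theorem 5.4 shows that, in the regime of Theorem 5.5, the minimax estimation risk under realizability and Assumption 5.1 is

$$\Theta\!\left(\Big(\frac{\log M}{(1-\gamma)N}\Big)^{1/p(\kappa,\beta)}\right).$$

For regret, the two bounds have the same exponent and differ by a factor $(1-\gamma)^{-2}$.

**Sketch of Proof.**

*(I) A supermartingale.* Along a trajectory, the optimal value moves inside $[0,\kappa]$. Action choices raise the likelihood ratio $L_t$ between $\pi^*$ and $\pi_b$ by pushing the value up. Transitions can bring the value down again, but only at a cost in probability. The function $F_\kappa$ balances these effects, so that $L_t^\alpha F_\kappa(Q^*(s_t,a_t))$ is a supermartingale on the trajectory stopped at a geometric time.

*(II) A convex potential for the error.* The same inequality shows that $\Phi(Q^*,Q-Q^*)$ cannot decrease on average when the logger draws an action. Convexity of $\Phi$ and the flow equation for $\mu$ then force $\partial_\delta\Phi\cdot\mathrm{TD}_Q$ to have a mean that controls both the error and its own second moment.

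*(III) An extremal chain.* We hold the value near the maximizer $x$ of (1) while repeatedly offering one fatal action among many. The numerator and denominator of (1) are proportional to the rates at which the logger and the optimal policy leave this chain.

## 6 BEHAVIOR UNDER COVERAGE FAILURE

**Random and anti-expert data.** Equation (1) simplifies in the two cases of main interest (Appendix A.1):

$$\beta=0:\quad\kappa=p-\frac1p+2\log p,\qquad\qquad\beta=1:\quad\kappa=1-\frac1p+\log p.\tag{4}$$

Table 1: The rate exponent $1/p$, rounded.

| $\kappa$ | 0.5 | 1 | 2 | 4 | 8 | $\kappa\to\infty$ |
|---|---|---|---|---|---|---|
| Reference data | 0.88 | 0.78 | 0.61 | 0.39 | 0.20 | $\sim1/\kappa$ |
| Anti-expert data | 0.77 | 0.57 | 0.28 | 0.047 | 0.00091 | $\sim e^{1-\kappa}$ |

Both loggers permit a polynomial rate at every fixed $\kappa$, but they separate sharply at low temperature. These are idealized versions of the datasets of Anonymous (2026). Their expert is a trained policy and their $\kappa$ is large, so our worst-case bounds do not predict their measured returns.

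**A critical temperature.** For reference data, $p=2$ at $\kappa=\frac32+\log4$. Below this value, the tail bound (10) bounds the coefficient $\mathbb E_\mu[(d^{\pi^*}/\mu)^2]$ uniformly over MDPs and discount factors. Above it, Theorem 5.5(i) shows that no uniform bound exists, because the coefficient is at least $d^{\pi^*}(E)^2/\mu(E)$.

**Other loggers.** Residual bounds also hold outside Assumption 5.1.

**Proposition 6.1.** *Let $Q$ take values in $[0,\kappa]$.*

*(i) If $d^{\pi^*}\le C_\Pi\,d^{\pi_b}$, then $\|Q-Q^*\|_{2,\pi^*}^2\le C_\Pi\,e^{2\kappa}(1-\sqrt\gamma)^{-2}\,\mathcal R_b(Q)$.*

*(ii) Suppose $\pi_b$ is soft-optimal for an arbitrary other reward with range parameter $\kappa'$, under the same dynamics, discount, and reference policy. Put $\vartheta:=1/(p(\kappa,0)\,p(\kappa',0))$. Then, for a constant $C'=C'(\kappa,\kappa')$ and all measurable $E$,*

$$d^{\pi^*}(E)\le C'd^{\pi_b}(E)^\vartheta,\qquad\|Q-Q^*\|_{2,\pi^*}^2\le C'(1-\gamma)^{-2}\,\mathcal R_b(Q)^\vartheta.$$

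Part (i) replaces the compactness argument of Anonymous (2026) with an explicit constant. Part (ii) covers a logger that pursues any goal, including a hostile one. We do not claim that $\vartheta$ is sharp.

## 7 CONCLUSION

For loggers between the expert and an anti-expert, smoothing makes offline RL possible with a realizable value class alone. At long horizons the minimax exponent is determined exactly by the ratio of return range to temperature and by the strength of the anti-expert.

The results have three limitations. Our constants grow rapidly with $\kappa$ and $\beta$. The lower bound needs a horizon of order $\log^2(e/u)$ and logarithmically many actions, so faster rates may hold when either is fixed. Finally, Algorithm 1 takes $O(M^2N)$ function evaluations. Attaining the same rate with a globally convergent first-order method remains open.

## A TECHNICAL PROOFS

At a fixed state, $\mathbb E_*$ and $\mathbb E_b$ denote averages over $a\sim\pi^*$ and $a\sim\pi_b$. We write $\rho:=\pi^*/\pi_b$ and $F:=F_\kappa$.

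### A.1 The One-Step Inequality

**Lemma A.1.** *The function $F$ is $C^2$, concave, and positive on $(0,\kappa)$, and $F''<0$ wherever $F'=0$. Let $q$ be a random variable in $[0,\kappa]$ and $v:=-\log\mathbb Ee^{-q}$. Let $h$ be nondecreasing and $c$-Lipschitz with $\mathbb Ee^{-h(q)}=1$. Then*

$$\mathbb E\big[e^{\alpha h(q)}F(q)\big]\le F(v).$$

*Proof.* **Step 1 (the two pieces).** The representation $\sigma(t)=c\int_0^1(1-w+we^t)^{c-1}dw$ shows that $\sigma>0$ and $0\le\sigma'\le(c-1)\sigma$ on $\mathbb R$. On $(0,\kappa)$ define

$$k_1(t):=\alpha\sigma(t)-\frac1{e^t-1},\qquad k_2(t):=\frac1{\kappa-t}.$$

Subtracting $1$ from both sides of (1) gives

$$\frac1\alpha=\max_t\frac{e^{ct}-1}{1+(e^t-1)k_2(t)}.$$

Equivalently, $k_1\le k_2$ with equality at $x$. Hence $k_1'(x)=k_2'(x)=k_1(x)^2$.

The function $k:=-F'/F$ equals $k_1$ on $(0,x]$ and $k_2$ on $[x,\kappa)$. So $F$ is $C^2$, and $F''=(k^2-k')F$.

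Differentiate the identity

$$1+(e^t-1)k_1=\alpha(e^{ct}-1),\tag{5}$$

divide by $e^t-1$, and substitute $1/(e^t-1)=\alpha\sigma-k_1$. With

$$K:=c(1+\alpha),\qquad U(t):=\frac1K\Big(1+\frac{1+\alpha c}{\alpha\sigma(t)}\Big),$$

the result is

$$k_1'-k_1^2=\alpha\sigma(K-k_1)-(1+\alpha c)k_1=\alpha\sigma K(1-k_1U).\tag{6}$$

Note that $U>1/K$ and $0\le-U'\le(c-1)U$.

**Step 2 (concavity).** Consider any $t$ with $k_1U=1$. There $k_1>0$, and $k_1'=k_1^2$ by (6). The logarithmic derivative of (5) at such a point gives

$$c<\frac{ce^{ct}}{e^{ct}-1}=k_1+\frac{(e^t-1)k_1}{1+(e^t-1)k_1}<k_1+1.$$

Therefore $(k_1U)'\ge k_1-(c-1)>0$ at $t$.

So $k_1U$ meets the level $1$ only with positive derivative, and hence at most once. By (6) it does so at $x$. It follows that $k_1U<1$ and $F''<0$ on $(0,x)$. On $[x,\kappa]$ the function $F$ is linear with negative slope. This proves the first assertion.

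For $t\ge x$ we have $-U'(t)\le(c-1)U(x)=(c-1)/k_1(x)<1$. Since $U(x)=\kappa-x$, we get $U(t)\ge\kappa-t$. In summary,

$$kU\le1\ \text{ on }(0,x],\qquad kU\ge1\ \text{ on }[x,\kappa).\tag{7}$$

**Step 3 (a two-point inequality).** Fix a number $q\in[0,\kappa]$. For $v\in(0,\kappa)$, put $z:=e^{v-q}$ and

$$\Gamma_\theta(v):=F(v)z^{\alpha\theta}\big[1+k(v)(z-1)-\alpha(z^\theta-1)\big].$$

Differentiating in $v$ gives

$$\Gamma_c'=Fz^{\alpha c}(z-1)\big\{k'-k^2+(1+\alpha c)k-\alpha\sigma(v-q)(K-k)\big\},$$

$$\Gamma_0'=F\,(z-1)\big\{k'-k^2+k\big\}.$$

The first expression in braces is nonnegative in each of three cases.

- If $v\le x$, it equals $\alpha(\sigma(v)-\sigma(v-q))(K-k)$ by (6), and $k\le1/U<K$ by (7).
- If $v\ge x$ and $k\ge K$, the claim follows from $k'=k^2$.
- If $v\ge x$ and $k<K$, it is at least $(1+\alpha c)k-\alpha\sigma(v)(K-k)=\alpha\sigma(v)K(kU-1)\ge0$.

The second is nonnegative by concavity when $k\ge0$. When $k<0$ we have $v<x$, and it equals $\alpha\sigma(K-k)-\alpha ck>0$.

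Thus, for $\theta\in\{0,c\}$, the function $\Gamma_\theta$ is nonincreasing for $v<q$ and nondecreasing for $v>q$. It tends to $F(q)$ as $v\to q$, because $Fk=-F'$ is bounded. So $F(q)\le\Gamma_\theta(v)$, which reads

$$z^{-\alpha\theta}F(q)/F(v)+\alpha z^\theta\le1+\alpha+k(v)(z-1).\tag{8}$$

The left side is convex in $\theta$, so (8) holds for all $\theta\in[0,c]$.

**Step 4 (averaging).** If $v\in\{0,\kappa\}$, then $q=v$ almost surely and the claim is trivial. Otherwise $e^{h(v)-h(q)}=z^\theta$ for a random $\theta\in[0,c]$, and $\mathbb Ez=1$. Taking expectations in (8) gives $Y+\alpha X\le1+\alpha$, where

$$X:=e^{h(v)},\qquad Y:=X^{-\alpha}\,\mathbb E[e^{\alpha h(q)}F(q)]/F(v).$$

The weighted AM–GM inequality gives $X^\alpha Y\le1$. ∎

**Application to the logger.** At each state, $\mathbb E_*e^{-Q^*}=e^{-V^*}$ and $\mathbb E_*[1/\rho]=1$. Assumption 5.1 says that $\log\rho$ is a nondecreasing $c$-Lipschitz function of $Q^*(s,\cdot)$, which we extend to $\mathbb R$ by interpolation. Lemma A.1 gives

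$$\mathbb E_*[\rho^\alpha F(Q^*)]\le F(V^*),\qquad\mathbb E_*[\rho^{1/(\hat p-1)}\hat F(Q^*)]\le\hat F(V^*).\tag{9}$$

The second inequality is the lemma on $[0,\kappa+2\eta]$, applied to $Q^*+\eta$.

**Proof of (4).** By Step 2, $x$ is the unique solution of $k_1U=1$, and $\kappa=x+U(x)$. For $c=1$, substitution gives $x=2\log p$ and $U(x)=p-1/p$. For $c=2$, it gives $x=\log p$ and $U(x)=1-1/p$. ∎

### A.2 Proof of Theorem 5.2

Let $\tau$ be independent of the trajectory, with $\mathbb P(\tau=t)=\epsilon\gamma^t$. Then $(s_\tau,a_\tau)\sim d^\pi$ under any policy $\pi$. Put $L_t:=\prod_{j\le t}\rho(s_j,a_j)$ and $q_t:=Q^*(s_t,a_t)$. We work under $\pi^*$. Let $\mathcal F_t$ record the trajectory through $a_t$ and the events $\{j\le\tau\}$ for $j\le t$.

**Step 1 (supermartingale).** If $f$ is nonnegative and concave on $[0,\kappa]$, the Bellman equation and Jensen's inequality give $f(Q^*)\ge\gamma Pf(V^*)$. Together with (9), this shows that

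$$M_t:=\mathbf 1\{t\le\tau\}L_t^\alpha F(q_t)$$

is a nonnegative supermartingale with $\mathbb EM_0\le\max F$.

**Step 2 (the endpoints).** Since $F$ vanishes at $0$ and $\kappa$, we must show that $L_t$ rarely grows when $q_t$ is near these points. Let

$$\Psi(t):=\kappa\,\frac{1-e^{-t}}{1-e^{-\kappa}}-t.$$

This function is concave and Lipschitz, and vanishes at both endpoints. As $F$ is concave and positive inside the interval, $0\le\Psi\le CF$. At each state,

$$\Psi(V^*)-\mathbb E_*\Psi(Q^*)=\mathbb E_*Q^*-V^*=\mathrm{KL}(\pi^*\|\pi_0).$$

Write $\log\rho=h(Q^*)$, $w:=h(V^*)-h(Q^*)$, and $y:=V^*-Q^*$. Then $|w|\le c|y|\le c\kappa$, so

$$\mathrm{KL}(\pi^*\|\pi_b)=\log\mathbb E_*e^w-\mathbb E_*w\le\mathbb E_*[e^w-1-w]\le C\,\mathbb E_*[e^y-1-y]=C\,\mathrm{KL}(\pi^*\|\pi_0).$$

On $\{t\le\tau\}$ put $\Lambda:=L_\tau/L_t$. Telescoping with $\Psi(Q^*)\ge\gamma P\Psi(V^*)$ yields

$$\mathbb E[\log\Lambda\mid\mathcal F_t]=\sum_{j\ge1}\gamma^j\,\mathbb E[\mathrm{KL}(\pi^*\|\pi_b)(s_{t+j})\mid\mathcal F_t]\le C\Psi(q_t).$$

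Also $\mathbb E[1/\Lambda\mid\mathcal F_t]=1$. The quantity $\log\Lambda+1/\Lambda-1$ is nonnegative, and it is at least $1/e$ when $\Lambda\ge e$. By Markov's inequality,

$$\mathbb P(\Lambda\ge e\mid\mathcal F_t)\le CF(q_t).$$

**Step 3 (the tail).** For $\ell\ge1$, let $T$ be the first $t\le\tau$ with $L_t>\ell$, and $T=\infty$ if there is none. Since $\rho\le e^{c\kappa}$, we have $L_T\le e^{c\kappa}\ell$ when $T<\infty$. Step 2 and optional stopping give

$$\mathbb P(L_\tau>e^{1+c\kappa}\ell)\le C\,\mathbb E[\mathbf 1\{T<\infty\}F(q_T)]\le C\ell^{-\alpha}\,\mathbb E[\mathbf 1\{T<\infty\}M_T]\le C\ell^{-\alpha}.$$

After enlarging $C$,

$$\mathbb P_{\pi^*}(L_\tau>\ell)\le C\ell^{-\alpha}\qquad\text{for all }\ell\ge1.\tag{10}$$

**Step 4 (change of measure).** The variable $L_\tau$ is the likelihood ratio of the stopped trajectories. Hence $d^{\pi^*}(E)\le\ell\mu(E)+C\ell^{-\alpha}$. Take $\ell=\mu(E)^{-1/(1+\alpha)}$, or let $\ell\to\infty$ if $\mu(E)=0$, and use $\alpha/(1+\alpha)=1/p$. ∎

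### A.3 Proofs of Theorems 5.3 and 5.4

Fix $Q$, and write $\delta:=Q-Q^*$ and $\delta_V:=V^Q-V^*=\log\mathbb E_*e^\delta$. We have $e^{\delta_V}-1=\mathbb E_*[e^\delta-1]$, and $-\delta_V\le\mathbb E_*[-\delta]$ by Jensen's inequality. Therefore

$$\phi(\delta_V)\le\mathbb E_*\phi(\delta).\tag{11}$$

Also $|t|\le\phi(t)\le e^\kappa|t|$ on $[-\kappa,\kappa]$.

**Lemma A.2 (Action step).** *At every state, $\Phi(V^*,\delta_V)\le\mathbb E_b\Phi(Q^*,\delta)$.*

*Proof.* Use (11), then Jensen's inequality with $m>\hat p$, then Hölder's inequality:

$$\phi(\delta_V)^{m}\le\big(\mathbb E_b[\rho\,\phi(\delta)^{m/\hat p}]\big)^{\hat p}\le\mathbb E_b[\Phi(Q^*,\delta)]\,\big(\mathbb E_b[\rho^{\hat p/(\hat p-1)}\hat F(Q^*)]\big)^{\hat p-1}.$$

By (9), the last factor is at most $\hat F(V^*)^{\hat p-1}$. ∎

**Lemma A.3 (Convexity).** *For points $X=(q,\delta)$ and $X'=(q',\delta')$ of $[0,\kappa]\times[-\kappa,\kappa]$,*

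$$B(X,X'):=\Phi(X')-\Phi(X)-\nabla\Phi(X)\cdot(X'-X)\ge\frac1C\Big(|\delta|^{m-2}(\delta'-\delta)^2+|\delta|^m(q'-q)^2\Big).$$

*Proof.* The function $\Phi$ is $C^2$, because $m>2$ and $\hat F>0$ on $[0,\kappa]$. Suppose $\delta\ne0$ and take a direction $(\dot q,\dot\delta)$. Put $j:=\hat p-1$, $\hat k:=-\hat F'/\hat F$, and $y:=\phi'(\delta)\dot\delta/\phi(\delta)$. Since $\phi''\ge0$, the Hessian form is at least $\Phi$ times

$$m(m-1)y^2+2mj\hat k\,y\dot q+\big[j(j+1)\hat k^2-j\hat F''/\hat F\big]\dot q^2.$$

The determinant of this form in $(y,\dot q)$ is

$$mj(m-\hat p)\hat k^2-m(m-1)j\,\hat F''/\hat F.$$

It is positive, because $\hat k$ and $\hat F''$ never vanish together (Lemma A.1). By compactness, the form is at least $(y^2+\dot q^2)/C$ for all $q\in[0,\kappa]$.

As $|\phi'|\ge1$, the Hessian form is at least $(|\delta|^{m-2}\dot\delta^2+|\delta|^m\dot q^2)/C$. This extends to $\delta=0$ by continuity. Taylor's formula completes the proof, since $\inf_{w\in\mathbb R}\int_0^1(1-t)|1+tw|^s\,dt>0$ for each $s>0$. ∎

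**Lemma A.4 (The dual witness).** *Let $Z:=\partial_\delta\Phi(Q^*(s,a),\delta(s,a))\cdot\mathrm{TD}_Q$. Then*

$$\epsilon\,\mathbb E_\mu|\delta|^m\le C\,\mathbb EZ,\qquad\mathbb EZ^2\le C\,\mathbb EZ.$$

*Proof.* Draw a transition and put $X=(q,\delta):=(Q^*(s,a),\delta(s,a))$. Using an independent coin, let

$$X'=(q',\delta'):=\begin{cases}(V^*(s'),\delta_V(s'))&\text{with probability }\gamma,\\(\bar r(s,a),0)&\text{with probability }\epsilon.\end{cases}$$

The state marginal of $\mu$ satisfies $\mu_{\mathcal S}=\epsilon\nu_0+\gamma\mu P$. Since $\Phi\ge0$ and $\Phi(\cdot,0)=0$, Lemma A.2 gives

$$\mathbb E\Phi(X')=\gamma\,\mathbb E_{\mu P}\Phi(V^*,\delta_V)\le\mathbb E_{\mu_{\mathcal S}}\Phi(V^*,\delta_V)\le\mathbb E\Phi(X).$$

Averaging $q+\delta-q'-\delta'$ over the coin gives $\mathrm{TD}_Q$. The Bellman equation gives $\mathbb E[q-q'\mid s,a]=0$. Hence

$$\mathbb EZ=\mathbb E[\nabla\Phi(X)\cdot(X-X')]\ge\mathbb EB(X,X').$$

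On the second branch of the coin, Lemma A.3 gives $B\ge|\delta|^m/C$. This proves the first claim.

For the second, use $|\partial_\delta\Phi|\le C|\delta|^{m-1}$, Jensen's inequality over the coin, and $2m-2\ge m$:

$$\mathbb EZ^2\le C\,\mathbb E\big[|\delta|^{2m-2}\big((\delta'-\delta)^2+(q'-q)^2\big)\big]\le C\,\mathbb EB(X,X').\qquad∎$$

**Lemma A.5 (Transfer).** $\|\delta\|_{2,\pi^*}^2\le C(\mathbb E_\mu|\delta|^m)^{1/p}$.

*Proof.* By Theorem 5.2 and Markov's inequality,

$$\|\delta\|_{2,\pi^*}^2=\int_0^\kappa2t\,d^{\pi^*}(|\delta|>t)\,dt\le C(\mathbb E_\mu|\delta|^m)^{1/p}\int_0^\kappa t^{1-m/p}\,dt.$$

The last integral is finite because $m<2p$. ∎

**Proof of Theorem 5.3.** By Lemma A.4 and the Cauchy–Schwarz inequality,

$$\epsilon\,\mathbb E_\mu|\delta|^m\le-C\,\mathbb E_\mu[\partial_\delta\Phi\cdot b_Q]\le C(\mathbb E_\mu|\delta|^m)^{1/2}\,\mathcal R_b(Q)^{1/2}.$$

So $\mathbb E_\mu|\delta|^m\le C\mathcal R_b(Q)/\epsilon^2$, and Lemma A.5 applies. ∎

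**Proof of Theorem 5.4.** Choose $c_0$ so small that $\kappa\sup|\psi|\le1/2$ and that $Z_Q:=c_0Z$ satisfies $\mathbb EZ_Q^2\le\mathbb EZ_Q/4$. By Lemma A.4, such a $c_0$ depends only on $(\kappa,\beta)$. Since $|\mathrm{TD}_Q|\le\kappa$, every factor inside the logarithms of $S$ lies in $[1/2,3/2]$. Put $\ell:=\log(2M/\zeta)$.

**Step 1 (the truth has a small score).** For each $G$ we have $\mathbb Ee^{S(Q^*,G)}=1$. By Markov's inequality and a union bound, $\max_GS(Q^*,G)\le\ell$ with probability at least $1-\zeta/2$.

**Step 2 (wrong candidates have large scores).** For $z\ge-1/2$ we have $(1+z)^{-1}\le1-z+2z^2$. Hence $\mathbb Ee^{-S(Q,Q^*)}\le\exp(-N\,\mathbb EZ_Q/2)$. With probability at least $1-\zeta/2$, all $Q\in\mathcal Q$ therefore satisfy

$$S(Q,Q^*)\ge N\,\mathbb EZ_Q/2-\ell.$$

**Step 3 (comparison).** The score $S$ is $CN$-Lipschitz in each argument for the sup norm. Let $\bar Q\in\mathcal Q$ attain $\Delta_{\mathcal Q}$. On the two events above,

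$$S(\hat Q,Q^*)\le S(\hat Q,\bar Q)+CN\Delta_{\mathcal Q}\le\max_GS(\bar Q,G)+CN\Delta_{\mathcal Q}\le\ell+2CN\Delta_{\mathcal Q}.$$

So the population mean $\mathbb EZ_Q$, evaluated at $Q=\hat Q$, is at most $4\ell/N+C\Delta_{\mathcal Q}$. Lemmas A.4 and A.5 give the estimation bound.

**Step 4 (regret).** For any $Q$, the log-ratio $w:=\log(\pi^Q/\pi^*)=\delta-\delta_V$ lies in $[-2\kappa,2\kappa]$. By (11), $\mathbb E_*w^2\le C\,\mathbb E_*\delta^2$. So both

$$\mathrm{KL}(\pi^*\|\pi^Q)=\mathbb E_*[e^w-1-w]\quad\text{and}\quad\mathrm{KL}(\pi^Q\|\pi^*)=\mathbb E_*[we^w-e^w+1]$$

are at most $C\,\mathbb E_*\delta^2$. The chain rule on stopped trajectories and data processing then give

$$\mathrm{KL}(d^{\pi^*}\|d^{\pi^Q})\le C\epsilon^{-1}\|\delta\|_{2,\pi^*}^2.$$

Apply the Donsker–Varadhan inequality to $Y:=\mathrm{KL}(\pi^Q\|\pi^*)/(2\kappa)\in[0,1]$:

$$(1-e^{-1})\,\mathbb E_{d^{\pi^Q}}Y\le-\log\mathbb E_{d^{\pi^Q}}e^{-Y}\le\mathbb E_{d^{\pi^*}}Y+\mathrm{KL}(d^{\pi^*}\|d^{\pi^Q})\le C\epsilon^{-1}\|\delta\|_{2,\pi^*}^2.$$

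Equation (2) completes the proof. ∎

### A.4 Proof of Theorem 5.5

**Step 1 (construction).** Let the number of actions $A$ be the least even integer above $A_0\log(e/u)$, where $A_0=A_0(\kappa,\beta)$ is large. The hypothesis on $\gamma$ lets us assume $\epsilon\le A^{-2}$. With $x$ the maximizer in (1), define

$$v:=\log\frac{(A-1)e^x+1}A,\quad\theta:=\frac{\kappa-x}{\kappa-v},\quad\xi:=\tfrac14\min\{x,\kappa-x\},\quad y:=v-\tfrac13\log\cosh(\gamma\xi).$$

For large $A_0$ we have $y\pm\xi\in[0,\kappa]$. The MDP is indexed by $\omega\in\{\pm1\}^I$ and has the following states.

- There are four absorbing states. Two have $\bar r=0$ and $\bar r=\kappa$. The other two, $O_\pm$, have $\bar r=y\pm\xi$.
- There is a chain of $n$ states, the first of which is the initial state. At each chain state, one *fatal* action has $\bar r=0$ and leads to the absorbing state of value $0$. The other actions have $\bar r=x$. They advance with probability $\theta$, and otherwise lead to the absorbing state of value $\kappa$.
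- Advancing from the last chain state leads to a uniformly random one of the $3I$ end states $W_{i,+},W_{i,-},D_i$, for $i\le I$. All have $\bar r=y$.
- At $W_{i,\pm}$, every action stays with probability $\gamma$ and otherwise moves to $O_{\pm\omega_i}$.
- At $D_i$, the first half of the actions move to $O_{\omega_i}$ and the second half to $O_{-\omega_i}$.

The Bellman equation gives

$$Q^*(W_{i,\pm},\cdot)=y\pm\omega_i\frac{\gamma\xi}{1+\gamma},\qquad V^*(D_i)=y+\log\cosh(\gamma\xi).$$

So the end states have average value $v$. Since $\theta v+(1-\theta)\kappa=x$, backward induction shows that each chain state has value $v$. Its fatal action has $Q^*=0$ and its other actions have $Q^*=x$.

**Step 2 (survival rates).** Let $g_*$ and $g_b$ be $\gamma$ times the one-step probability of advancing under $\pi^*$ and $\pi_b$. Up to $O(A^{-2})$, the fatal action has probability $e^{-x}/A$ under $\pi^*$ and $e^{\beta x}/A$ under $\pi_b$. To the same order, $1-\theta=(1-e^{-x})/(A(\kappa-x))$. Put $\iota:=e^{-x}+(1-e^{-x})/(\kappa-x)$. By (1),

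$$\log g_*=-\frac\iota A+O(A^{-2}),\qquad\log g_b=-\frac{p\iota}A+O(A^{-2}).$$

Let $n$ be the least integer with $g_b^n\le u$. For large $A_0$ we have $1\le n\le CA^2$ and $g_b^n\ge u/2$. Hence

$$g_*^n\ge u^{1/p}/C.$$

For a policy among $\pi^*,\pi_b$ with rate $g$, the state $D_i$ has occupancy $\epsilon g^n/(3I)$. Each $W_{i,\pm}$ has occupancy $g^n/(3I(1+\gamma))$.

**Step 3 (part (i)).** Take $I=1$ and $E=\{W_{1,+},W_{1,-}\}\times\mathcal A$. Step 2 gives the two occupancy bounds.

Let $Q$ equal $Q^*$ with its values at these two states exchanged. Their average is unchanged, so $b_Q$ vanishes outside $E$. On $E$ we have $|Q-Q^*|=2\gamma\xi/(1+\gamma)$ and $|b_Q|=2\gamma\xi\epsilon$. The remaining two bounds follow.

**Step 4 (part (ii)).** Take $I=\lfloor\log_2M\rfloor$, and run the construction with $u':=I/(2\epsilon N)\in[u/3,u]$ in place of $u$.

The logger's state occupancy does not depend on $\omega$. Flipping $\omega_i$ changes the law of a transition only when it starts at $D_i$ or leaves $W_{i,\pm}$. This event has probability at most $\epsilon u'/I=1/(2N)$. So the laws of the two datasets are within total variation distance $1/2$.

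We use Assouad's argument (Tsybakov, 2009) in the following form. Suppose a loss is at least $\sum_i(\hat t_i-t(\omega_i))^2$, where each $\hat t_i$ is a function of the learner's output. Then its expectation under uniform $\omega$ is at least $I\,(t(1)-t(-1))^2/8$. Indeed, the two dataset laws for coordinate $i$ overlap in mass at least $1/2$. On the overlap, the two squared errors average at least $(t(1)-t(-1))^2/4$.

For estimation, let $\hat t_i$ be the action average of $\hat Q(W_{i,+},\cdot)$, multiplied by the square root of that state's occupancy under $\pi^*$. Define $t(\omega_i)$ in the same way from $Q^*$. Then $(t(1)-t(-1))^2\ge g_*^n/(CI)$, so the risk is at least $g_*^n/C$.

For regret, (2) equals the KL divergence between the stopped trajectory laws of $\hat\pi$ and $\pi^*$. Let $E_i$ be the event that the stopped trajectory plays a first-half action at $D_i$. These events are disjoint, and KL divergence dominates squared Hellinger distance. Hence the regret is at least

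$$\sum_i\Big(\sqrt{\mathbb P_{\hat\pi}(E_i)}-\sqrt{\mathbb P_{\pi^*}(E_i)}\Big)^2,\qquad\text{where }\ \mathbb P_{\pi^*}(E_i)=\frac{g_*^n}{3I\,(1+e^{-2\omega_i\gamma\xi})}.$$

For a given $\hat\pi$, the probability $\mathbb P_{\hat\pi}(E_i)$ does not depend on $\omega$. Assouad's argument again gives $g_*^n/C\ge u^{1/p}/C$. ∎

### A.5 Proof of Proposition 6.1

(i) We have $\delta+b_Q=\gamma P\delta_V$. On $[-\kappa,\kappa]$ the function $\phi$ is convex and $e^\kappa$-Lipschitz, with $\phi(0)=0$. So (11), which does not use Assumption 5.1, gives

$$\phi(\delta)\le e^\kappa|b_Q|+\gamma P_{\pi^*}\phi(\delta).$$

Here $P_{\pi^*}$ averages over $s'\sim P$ and $a'\sim\pi^*$. Jensen's inequality and the flow equation give $\|\gamma P_{\pi^*}f\|_{2,\pi^*}\le\sqrt\gamma\,\|f\|_{2,\pi^*}$, as in Anonymous (2026, Lemma A.5). Therefore

$$\|\delta\|_{2,\pi^*}\le\|\phi(\delta)\|_{2,\pi^*}\le\frac{e^\kappa}{1-\sqrt\gamma}\,\|b_Q\|_{2,\pi^*},\tag{12}$$

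and (i) follows.

(ii) Let $\bar r'\in[0,\kappa']$ be the logger's normalized reward, with soft values $Q',V'$. Consider the problem with reference policy $\pi_b$ and normalized reward $\kappa'-\bar r'$. Since $\log\mathbb E_be^{\kappa'-Q'}=\kappa'-V'$, its optimal value function is $\kappa'-Q'$ and its optimal policy is $\pi_0$.

Theorem 5.2 with $\beta=0$ applies to the original problem and to this one. It gives

$$d^{\pi^*}(E)\le C'd^{\pi_0}(E)^{1/p(\kappa,0)},\qquad d^{\pi_0}(E)\le C'd^{\pi_b}(E)^{1/p(\kappa',0)}.$$

Composing these proves the first claim. Since $|b_Q|\le\kappa$, Jensen's inequality then gives

$$\|b_Q\|_{2,\pi^*}^2\le C'\int_0^{\kappa^2}\mu(b_Q^2>t)^\vartheta\,dt\le C'\,\mathcal R_b(Q)^\vartheta.$$

Combining this with (12) proves the second. ∎

## B RELATED WORKS

**Smoothed BRM.** Antos et al. (2008) introduced the dual correction, and Dai et al. (2018) combined it with smoothing. Our starting point is Anonymous (2026), from which we take the error criterion, the question of converting residual into value error, and the anti-expert data model. Van der Laan and Kallus (2026) prove a related local contraction and extend it through occupancy reweighting and temperature annealing. Theorem 5.3 is global and uses the unweighted data distribution.

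**Regularized offline RL under partial coverage.** Uehara et al. (2023) learn soft Q-functions under partial coverage with an additional realizable weight function. H. Liu et al. (2026) study what value realizability and completeness can achieve under partial coverage. Hao et al. (2026) and A. Liu (2026) analyze pessimistic methods with KL regularization. Our results instead derive the available coverage from the temperature. In bandits and deterministic finite-horizon problems, the trajectory ratio between $\pi^*$ and $\pi_0$ telescopes to at most $e^\kappa$, a familiar fact in preference optimization (see, e.g., Xie et al., 2024). Theorem 5.5 shows that no uniform ratio bound holds in general MDPs, and (10) is the tail bound that replaces it.

**Learning from realizability alone.** The impossibility theorem of Foster et al. (2022) concerns unregularized problems, which correspond to $\kappa=\infty$. Xie and Jiang (2021) obtain a positive result under a pointwise bound on transition densities, by building test functions from pairs of candidates. Van der Laan et al. (2026) use pairwise differences as critics for policy evaluation under a coercivity condition. Algorithm 1 borrows this pairwise structure, which goes back to estimation by testing (Birgé, 2006). Its new ingredient is the nonlinear function $\psi$, for which coercivity follows from Assumption 5.1 with no condition on the dynamics.

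**Reverse Hölder inequalities.** It is classical that exponentials of continuous BMO martingales satisfy a reverse Hölder inequality with some exponent (Kazamaki, 1994). BMO estimates are also standard for the quadratic backward equations of exponential utility maximization (Hu et al., 2005). The qualitative form of Theorem 5.2 is a discrete relative of these facts. Obtaining sharp inequalities from a special concave function is the method of Burkholder (1984), used for reverse Hölder inequalities by Vasyunin (2004). To our knowledge, the function (3), the exponent (1), and the resulting minimax rate are new.
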